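# Minimal Memory for Online Learning of an Unknown Gain That Couples Identical Unstable Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller that learns its plant online must keep some of what it has seen. We ask how many bits it must keep. The plant consists of $m$ identical controllable linear channels, with measured states and bounded disturbances, coupled by an unknown constant $m\times m$ input gain. Let $M>1$ be the product of the moduli of one channel's unstable poles. The state must eventually stay in a ball whose radius tends to infinity with $m$, but subexponentially. If the gain has singular values in $[1,\kappa]$, we prove that the least memory lies between $\frac12m^2\log_2M$ and $\frac12m^2\log_2(M\sqrt\kappa)$ bits, up to $o(m^2)$. For orthogonal gains the bounds meet, at $m/2$ times the rate in the data-rate theorem. We also locate the point at which learning becomes necessary. For normal gains with spectrum in a compact set $\Sigma\not\ni0$ and a large fixed radius, the least memory is $O(m)$ if $M\rho(\Sigma)<1$ and $\Theta(m^2)$ if $M\rho(\Sigma)>1$, where $\rho$ is the Krylov convergence factor. The lower bounds hold for all controllers. The upper bounds place no limit on computation or on the start-up transient.**

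***Index Terms*—Model Learning for Control, Adaptive Control, Fundamental Limits**

## I. INTRODUCTION

A model-based controller can correct a wrong model with data gathered while it runs. Sun et al. [1] do this for walking robots. They regress the error of a nominal model on the last $k$ control inputs, and discard everything older. They argue that forgetting is desirable, since the controller needs only to predict its next step. Their analysis nevertheless takes $k\ge m+1$ for $m$ inputs, which is enough data to fit the entire input gain.

This leaves open how much can really be forgotten. A controller can test the plant again at every step, so it might recover whatever it needs on demand and carry a few vectors instead of a matrix. Analyzing one estimator cannot rule this out. We therefore allow every controller, and count the bits that it carries from one step to the next.

We study identical unstable linear channels coupled by an unknown constant gain, in the limit of many channels. For normal gains with a prescribed spectral set, there is a sharp threshold of instability. Below it, nothing about the gain has to be kept for more than a bounded number of steps. Above it, on the order of $m^2$ bits must be kept. For an unknown orthogonal gain, we determine the leading term exactly:

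$$\text{memory}\;\sim\;\tfrac12\times\text{number of inputs}\times\text{minimal data rate}.$$

For general gains with singular values in $[1,\kappa]$, the same formula is correct to within an additive $\frac14m^2\log_2\kappa+o(m^2)$.

We first describe the setting and the controller, and then state the theorems. Two applications follow, to sliding windows and to unknown inertia.

### A. Related Work

*1) Data-rate theorems:* Stabilizing a known linear plant over a digital link requires a rate equal to the sum of the logarithms of the moduli of its unstable poles ([2], [3]). Han, Kostina and Hassibi [4] count the bits transmitted while an unknown regulator is learned, as a function of the horizon. In our setting communication is free and storage is limited. We borrow from this literature the division of time among unstable modes.

*2) Adaptive control:* Zames [5] proposed measuring adaptation by the information it acquires. Searching a fixed list of controllers is classical ([6]). Chen and Hazan [7] proved that starting without knowledge of the plant forces a transient exponential in the dimension. Probes of geometrically growing size, which we use, appear in [7] and [8]. These methods store full matrix estimates, as do recent methods for high dimensions ([9]). Our cost is of a different kind, since it remains after every transient has ended.

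*3) Matrix-vector complexity:* The convergence factor of a spectral set governs Krylov solvers ([10]). Dereziński, Epperly and Meyer [11] prove lower bounds for all randomized solvers; see also [12]. In particular, they show that an orthogonal system needs $\Omega(m)$ products when the transpose is unavailable. Our Lemma 2 starts from the same invariance of Haar measure, and our Lemma 3 adapts the reduction to block Krylov methods of Chewi et al. [13]. Those works give the solver no stored information about the matrix. To allow it, we need to estimate success probabilities as small as $2^{-\Theta(m^2)}$.

*4) Preprocessing and random matrices:* Trading stored bits against forward evaluations is familiar from function inversion ([14], [15]), where removing advice by guessing it is a standard device. The probability that a random unitary matrix has its spectrum in an arc was found by Widom [16]. To treat gains that are not orthogonal, we integrate over invariant flags, an idea of Dedieu and Shub [17].

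### B. Conventions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The logarithm $\log$ has base 2, and $\operatorname{vol}(Z)=\det(Z^*Z)^{1/2}$. Positive constants $c,C$ may change from line to line. They may depend on the channel and on $\kappa$ or $\Sigma$, but never on $m$ or $r$.

We use two standard facts.

**(F1)** For $\eta\le1$, a subset of the unit ball of a $q$-dimensional normed space contains an $\eta$-net of at most $(3/\eta)^q$ points ([18]). Hence a spectral-norm ball of radius $\eta$ in the $q\times q$ orthogonal group has Haar measure at least $(\eta/3)^{q^2}$.

**(F2)** Let $Q$ be Haar orthogonal. Reveal products $Qv$ or $Q^\top v$ one at a time, choosing each $v$ from the earlier answers and independent randomness. By invariance, $Q$ stays uniform among the orthogonal matrices that agree with the answers.

## II. METHOD

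### A. Unknown Gain and Finite-Memory Controllers

Fix a known controllable pair $(A,b)$, with $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. The plant is

$$X_{t+1}=X_tA^\top+\alpha u_tb^\top+W_t,\qquad X_0=0,\quad\|W_t\|_F\le1.\tag{1}$$

Each row of $X_t\in\mathbb R^{m\times d}$ is the state of one channel. The input is $u_t\in\mathbb R^m$, and the gain $\alpha\in\mathbb R^{m\times m}$ is an unknown member of a known class $\mathcal G$. Sampling the output dynamics $\ddot y=\alpha u+\beta$ of [1], with constant $\alpha$ and with $\beta$ as the disturbance, gives this form with $d=2$. We assume

$$M:=\prod_{i=1}^d\max\{1,|\lambda_i(A)|\}>1.$$

Section III-A explains how the double integrator is covered.

A *controller with $S$ bits* is a sequence of Borel maps

$$(u_t,s_{t+1})=\pi_t(X_t,s_t),\qquad s_t\in\{0,1\}^S,\tag{2}$$

with $s_0$ fixed. It reads the current state exactly and may apply any real input. The maps do not depend on $\alpha$, and we do not charge for describing or evaluating them.

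The controller *holds $\mathcal G$ at level $r$* if, for every $\alpha\in\mathcal G$ and every admissible disturbance sequence, $\|X_t\|_F\le r$ for all sufficiently large $t$. We denote the least such $S$ by $S(\mathcal G,r)$. A known invertible gain can be held with no memory, at a level independent of $m$.

### B. Probing and Preconditioning

To cancel a component $\xi$ of the state, the controller must solve $\alpha v=\xi$. The plant itself computes products with $\alpha$: after a large input $u$, the next state reveals $\alpha u$. Later inputs can undo such a probe exactly, without knowledge of $\alpha$.

With a stored matrix $V$ and $l$ probes, the controller can therefore replace $\xi$ by $p(\alpha V)\xi$, for any polynomial $p$ of degree $l$ with $p(0)=1$. It wins if this shrinks $\xi$ by more than a factor $M$ per probe. We call a list of matrices a *$\rho$-list for $\mathcal G$* if every $\alpha\in\mathcal G$ has an entry $V$ with

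$$\|p_l(\alpha V)\|\le C_0\rho^l\qquad\text{for all }l\ge0.\tag{3}$$

Here $p_l$ is a real polynomial of degree at most $l$ with $p_l(0)=1$. We also require $\|\alpha^{\pm1}\|,\|V^{\pm1}\|\le C_0$ for all gains and all entries. Neither $C_0$ nor the polynomials may depend on $m$.

The only lasting content of our controller's memory is an index into such a list. The chosen $V$ need not approximate $\alpha^{-1}$ well. It only moves the spectrum of $\alpha V$ close to a circular arc.

### C. Theoretical Analysis

Let $\mathcal G_\kappa$ be the class of real $m\times m$ matrices with singular values in $[1,\kappa]$. Thus $\mathcal G_1$ is the orthogonal group.

**Theorem 1:** Fix $\kappa\ge1$.

(i) For all $m$ and all $r\ge2$,
$$S(\mathcal G_\kappa,r)\ge\tfrac12m^2\log M-Cm\log(mr).$$

(ii) For every $\epsilon>0$ there is a level $r$, independent of $m$, such that for all large $m$,
$$S(\mathcal G_\kappa,r)\le\tfrac12m^2\log\big(M\sqrt\kappa\big)+\epsilon m^2.$$
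A time-invariant controller achieves this bound.

In particular, if $r_m\to\infty$ and $\log r_m=o(m)$, then

$$S(\mathcal G_1,r_m)=\big(\tfrac12+o(1)\big)\,m^2\log M.\tag{4}$$

The minimal data rate for (1) is $m\log M$, so (4) is the formula in the introduction. The intuition is as follows. After $t$ steps, a controller that began with no knowledge has $m-t$ directions still unexplored. It keeps the state bounded for one more step only by luck, with probability about $M^{-(m-t)}$. Memory has to replace all of this luck, and $\sum_t(m-t)\approx m^2/2$.

The factor $\frac12$ does not merely reflect the dimension of the orthogonal group. For fixed $\kappa>1$ the class has dimension $m^2$. By a volume count, storing a $V$ that passes the small-gain test $\|\alpha V-I\|<1/M$ then takes at least $m^2(\log M-C_\kappa)$ bits. For large $M$, the best controller stores about half as much.

The second theorem says when learning is needed at all. Let $\Sigma\subset\mathbb C\setminus\{0\}$ be nonempty, compact and closed under conjugation. Let $\mathcal G_\Sigma$ be the class of real normal matrices with spectrum in $\Sigma$, for those $m$ for which it is nonempty. The convergence factor is

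$$\rho(\Sigma)=\inf_{l\ge1}\Big(\min_{\deg p\le l,\ p(0)=1}\ \max_{z\in\Sigma}|p(z)|\Big)^{1/l}.$$

**Theorem 2:**

(i) If $M\rho(\Sigma)<1$, there is a level $r$, independent of $m$, with $S(\mathcal G_\Sigma,r)\le Cm$.

(ii) If $M\rho(\Sigma)>1$, then for all $r\ge2$,
$$S(\mathcal G_\Sigma,r)\ge c\,m^2/\log^3r-Cm\log(mr).$$
Moreover, $S(\mathcal G_\Sigma,r)=\Theta(m^2)$ for every sufficiently large fixed $r$.

In words, adaptation with $o(m^2)$ bits does not move the threshold of instability that can be handled at a fixed level.

The lower bounds rest on the following experiment. In a *cold start*, $\alpha$ is drawn from a law $\nu$ on $\mathcal G$, and the entries of all $W_t$ are independent $\mathcal N(0,1/md)$. The initial state is any fixed matrix, and $u_t$ is any Borel function of $X_0,\dots,X_t$. The run *survives $T$ steps* if $\|X_t\|_F\le r$ for $t\le T$ and $\|W_t\|_F\le1$ for $t<T$. Let $P_T$ be the supremum of the survival probability over initial states and input rules.

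The theorems follow from five lemmas, which are proved in the appendix. Throughout, $r\ge2$.

**Lemma 1:** Suppose a controller with $S$ bits holds $\mathcal G$ at level $r$, where $\pi_t$ may also read $X_{t-1},\dots,X_{t-k}$ exactly. Then for every $\nu$ and $T$,
$$S+(k+1)md\log r\ \ge\ \log(1/P_T)-T\log\big(3\sqrt{md}\big)-1.$$

**Lemma 2:** If $\nu$ is Haar measure on $\mathcal G_1$, then for some $T\le m$,
$$\log(1/P_T)\ge\tfrac12m^2\log M-Cm\log(mr).$$

**Lemma 3:** If $M\rho(\Sigma)>1$, then for some $\nu$ on $\mathcal G_\Sigma$ and some $T\le m$,
$$\log(1/P_T)\ge c\,m^2/\log^3r-Cm.$$

**Lemma 4:** Fix $0<\rho<1$ and $\epsilon>0$. For all large $m$, the class $\mathcal G_\kappa$ has a $\rho$-list of length at most $(\sqrt\kappa/\rho)^{m^2/2}\,2^{\epsilon m^2}$.

**Lemma 5:** Suppose $\mathcal G$ has a $\rho$-list of length $J$, with $0<\rho<1/M$. Then a time-invariant controller with $\log J+C'm$ bits holds $\mathcal G$ at some level $r$. Both $C'$ and $r$ depend only on $A$, $b$, $\rho$, $C_0$ and the polynomials in (3).

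*Proof of Theorem 1:* Since $\mathcal G_1\subset\mathcal G_\kappa$, part (i) follows from Lemma 1 with $k=0$ and Lemma 2. For (ii), take $\rho=2^{-\epsilon/2}/M$. Apply Lemma 4 with $\epsilon/2$, and then Lemma 5. Equation (4) follows because $S(\mathcal G,r)$ is nonincreasing in $r$. ∎

*Proof of Theorem 2:* For (i), choose $\rho(\Sigma)<\rho<1/M$. For some $\ell$ there is a polynomial $p$ of degree at most $\ell$ with $p(0)=1$ and $|p|\le\rho^\ell$ on $\Sigma$. Averaging $p(z)$ with $\overline{p(\bar z)}$ makes its coefficients real. With $p_l=p^{\lfloor l/\ell\rfloor}$, the identity alone is a $\rho$-list, and Lemma 5 applies.

The lower bound in (ii) follows from Lemmas 1 and 3. The upper bound follows from Theorem 1(ii), because $\mathcal G_\Sigma$ lies in a fixed scalar multiple of some $\mathcal G_\kappa$. ∎

## III. APPLICATIONS

### A. Sliding Windows and Exponential Tracking

Consider any learner that computes its input from the current state, the previous $k$ states, and the previous $k$ inputs. Let the states be exact, and let the inputs be logged with $B$ bits per entry. If it holds $\mathcal G_\kappa$ at level $r\ge2$, then Lemmas 1 and 2, with $S=kmB$, give

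$$k\ \ge\ \frac{m\log M-C\log(mr)}{2\,(B+d\log r)}.$$

For fixed $B$ and $r$, the window must grow linearly with $m$. In [1] this scaling comes from the rank of a regression. When the orientation of the gain is unknown, no other estimator or probing scheme avoids it.

The double integrator $\ddot y=\alpha u$, sampled with period $\tau$, has no unstable pole. However, a control Lyapunov design asks for convergence at some rate $\zeta>0$. Suppose disturbances bounded by $e^{-\zeta\tau(t+1)}$ must eventually give states bounded by $re^{-\zeta\tau t}$. Multiplying $X_t$ by $e^{\zeta\tau t}$ turns this into our problem with $M=e^{2\zeta\tau}$. For orthogonal gains, time-varying controllers and levels as in (4), the least memory is therefore $(\zeta\tau\log e+o(1))m^2$ bits. It is proportional to the demanded convergence rate.

### B. Balancing with Unknown Inertia

For the quadruped of [1], the unknown gain is an inverse mass matrix, so it is symmetric and positive definite. This corresponds to $\Sigma=[1,\kappa]$, for which $\rho(\Sigma)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ ([10]).

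Take inverted-pendulum channels $\ddot y=\omega^2y+\alpha u$ sampled with period $\tau$, so that $M=e^{\omega\tau}$. Theorem 2 places the threshold at

$$\kappa^*=\Big(\frac{M+1}{M-1}\Big)^2=\coth^2(\omega\tau/2).$$

This is the classical optimal gain margin of a fixed linear controller ([19]). At a large fixed level, $O(m)$ bits suffice for $\kappa<\kappa^*$. For $\kappa>\kappa^*$, every controller needs $\Omega(m^2)$ bits, however nonlinear it is.

## IV. DISCUSSION

For the plants studied here, continued access to the plant cannot replace stored knowledge of it. Beyond the threshold of Theorem 2, a constant number of bits per entry of the gain must be kept. For orthogonal gains, equation (4) gives that constant.

Several questions remain open. We do not know how much of the gap $\frac14m^2\log\kappa$ in Theorem 1 is necessary, and Theorem 2 omits the case $M\rho(\Sigma)=1$. Our controller searches a list of length $2^{\Theta(m^2)}$, and its transient may be doubly exponential. Like a random code in information theory, it identifies a limit and is not a practical design. The lower bounds apply equally to drifting gains, which include constant ones, but the upper bounds do not. Finally, the results are asymptotic in $m$ and give no numerical prescription for a robot with twelve motors.

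## APPENDIX

### A. Proofs

In the lower bounds we keep only the unstable modes. Let the orthonormal columns of $E\in\mathbb R^{d\times n}$ span the invariant subspace of $A^\top$ for eigenvalues of modulus greater than one. Write $A^\top E=EF$, so that $|\det F|=M$. Then $Z_t=X_tE$ satisfies

$$Z_{t+1}=Z_tF+\alpha u_tb^\top E+W_tE.\tag{5}$$

#### 1) Proof of Lemma 1

Run the controller with $\alpha\sim\nu$ and with independent $W_t$ uniform on the unit Frobenius ball. Let $v$ be the volume of that ball. There is $t_0>k$ such that, with probability at least $1/2$, $\|X_t\|_F\le r$ for all $t\ge t_0-k$.

Given $\alpha$ and the past, each new state has density at most $1/v$. So given $\alpha$, the window $Y=(X_{t_0-k},\dots,X_{t_0})$ has density at most $v^{-(k+1)}$. Let $f(\alpha,s,Y)$ be the probability that the loop, restarted at time $t_0$ from memory $s$ and window $Y$, stays within level $r$ for $T$ steps. Bounding the value at the actual memory by the sum over all memories gives

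$$\frac12\le v^{-(k+1)}\sum_{s\in\{0,1\}^S}\int\mathbb E_\alpha f(\alpha,s,Y)\,dY.$$

The integral is over a product of $k+1$ balls of radius $r$. Hence some fixed pair $(s,Y)$ has
$$\mathbb E_\alpha f(\alpha,s,Y)\ge2^{-S-1}r^{-(k+1)md}.$$

The loop restarted from this pair is a cold start, except for the law of the noise. On the unit ball of $\mathbb R^q$, the ratio of the uniform density to that of $\mathcal N(0,I/q)$ is at most $\Gamma(q/2+1)(2e/q)^{q/2}$. By Stirling's formula this is at most $3\sqrt q$. Therefore $\mathbb E_\alpha f\le(3\sqrt{md})^TP_T$, which proves the lemma. ∎

#### 2) Proof of Lemma 2

We may assume $m\ge n+2$, by enlarging $C$. Take $T=m-n-1$.

Condition on all the noise. By Gram–Schmidt, choose orthonormal $v_1,v_2,\dots$ with $u_{t-1}\in\operatorname{span}(v_1,\dots,v_t)$. When the input adds no direction, choose $v_t$ by a fixed Borel rule. Put $y_t=\alpha v_t$. Each $v_t$ is determined by $y_1,\dots,y_{t-1}$. By (F2), $y_t$ is then uniform on the unit sphere orthogonal to $y_1,\dots,y_{t-1}$.

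Let $\Pi_t$ project onto the orthogonal complement of $y_1,\dots,y_t$, and define

$$\Xi=Z_0+\sum_{s<T}W_sEF^{-s-1},\qquad D_t=\operatorname{vol}(\Pi_t\Xi).$$

The projection $\Pi_t$ annihilates $\alpha u_s$ for $s<t$. So (5) gives

$$\Pi_t\Xi F^t=\Pi_tZ_t+\Pi_t\sum_{t\le s<T}W_sEF^{t-1-s}.$$

On survival the right side has norm at most $Cr$, because $\sum_l\|F^{-l}\|<\infty$. Thus $D_t\le(Cr)^nM^{-t}$, and survival implies

$$\prod_{t=1}^TD_t^{-1}\ \ge\ (Cr)^{-nT}M^{T(T+1)/2}.\tag{6}$$

We bound the mean of the left side. The ratio $\beta_t=D_t^2/D_{t-1}^2$ is one minus the squared length of the projection of $y_t$ onto the column space of $\Pi_{t-1}\Xi$. Given the noise and $y_1,\dots,y_{t-1}$, it has the law $\mathrm{Beta}\big(\frac{T-t+2}2,\frac n2\big)$. So the $\beta_t$ are independent of each other and of $D_0$. We have

$$\prod_{t=1}^TD_t^{-1}=D_0^{-T}\prod_{t=1}^T\beta_t^{-(T-t+1)/2},\qquad
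\mathbb E\,\beta_t^{-(T-t+1)/2}=\frac{\mathrm B(\frac12,\frac n2)}{\mathrm B(\frac{T-t+2}2,\frac n2)}\le Cm^{n/2}.$$

Next, $\sqrt{md}\,\Xi F$ is a standard Gaussian matrix plus an independent matrix. Condition on the latter. The volume is the product of the distances of each column from the span of the earlier columns. Given those columns, each distance stochastically dominates a $\chi_{T+2}$ variable. Since
$$\mathbb E\chi_{T+2}^{-T}=2^{-T/2}/\Gamma(T/2+1)\le1,$$
we get $\mathbb ED_0^{-T}\le M^T(md)^{nT/2}$.

Markov's inequality applied to (6) now gives $P_T\le(mr)^{Cm}M^{-T(T+1)/2}$. Finally, $T(T+1)\ge m^2-Cm$. ∎

#### 3) Proof of Lemma 3

Write $\rho=\rho(\Sigma)$. Choose $L=\lceil C_1\log r\rceil$, with $C_1$ so large that

$$(L+1)\,r^n(M\rho)^{-L}<\big(16d(L+1)\big)^{-n/2}.\tag{7}$$

Put $h=\lfloor m/(2L+2)\rfloor$. We may assume $h\ge C_2L$ for a large constant $C_2$. Otherwise $m\le CL^2$, and the claim is trivial.

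*The law of the gain.* Since $\rho>0$, the set $\Sigma$ is infinite. Let $z_0,\dots,z_L\in\Sigma$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $\Sigma$. So every polynomial $p$ of degree at most $L$ satisfies

$$\max_i|p(z_i)|\ge|p(0)|\,\rho^L/(L+1).\tag{8}$$

Split $\mathbb R^m$ orthogonally into $L+1$ copies of $\mathbb C^h$ and a remainder. Let $\Lambda$ multiply the $i$th copy by $z_i$. On the remainder, whose dimension has the parity of $m$, let it be any real normal matrix with spectrum in $\Sigma$. Take $\alpha=Q^\top\Lambda Q$ with $Q$ Haar. A tilde will denote left multiplication by $Q$.

*The form of the inputs.* Begin by revealing $\tilde X_0$. At step $t$, reveal $\tilde u_t=Qu_t$, and then $\alpha u_t=Q^\top\Lambda\tilde u_t$. Then draw a fresh Gaussian $\tilde W_t$ and reveal $W_t=Q^\top\tilde W_t$. This generates a cold start.

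Let $\mathcal V_t$ be the span of the columns of $\tilde X_0$ and of $\tilde W_s,\tilde u_s,\Lambda\tilde u_s$ for $s<t$. By (F2), the component of $\tilde u_t$ orthogonal to $\mathcal V_t$ is zero or has a uniform direction. After enlarging the probability space, we thus have $\tilde u_t\in\mathcal V_t+\mathbb Rg_t$, where $g_t$ is a standard Gaussian vector independent of the past.

Call the columns of $\tilde X_0$, the columns of the $\tilde W_s$, and the vectors $g_s$ the *seeds*. By induction, $\tilde u_t$ is a real combination of the seeds drawn so far and of the $\Lambda\tilde u_s$ with $s<t$.

*One stretch of $L+1$ steps.* Let $T$ be the largest integer with $(d+1)(T+1)\le h/2$. Consider steps $t_0,\dots,t_0+L$, with $t_0+L<T$. Put $\Xi=\tilde W_{t_0}E$. The *other seeds* are the seeds drawn up to step $t_0+L$, with $\tilde W_{t_0}$ replaced by $\tilde W_{t_0}(I-EE^\top)$. They are independent of $\Xi$, and there are at most $h/2$ of them.

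Let $\Pi_i$ take the component in the $i$th copy of $\mathbb C^h$, and project it off the complex span of the corresponding components of the other seeds. Then $\Pi_i\Lambda=z_i\Pi_i$. By induction, $\Pi_i$ annihilates $\tilde u_s$ for $s\le t_0$, and also $\tilde Z_{t_0}$.

Put $U=[\tilde u_{t_0+1},\dots,\tilde u_{t_0+L}]$. The form of the inputs and (5) give

$$\Pi_iU=\Pi_i\Xi K+z_i\Pi_iUR,\qquad\Pi_i\tilde Z_{t_0+L+1}=\Pi_i\Xi F^L+z_i\Pi_iUB.$$

The real matrices $K,R,B$ do not depend on $i$, and $R$ is strictly upper triangular. Eliminating $U$ gives $\Pi_i\tilde Z_{t_0+L+1}=\Pi_i\Xi\,\Phi(z_i)$, where

$$\Phi(z)=F^L+zK(I-zR)^{-1}B.$$

Because $\det(I-zR)=1$,

$$\det\Phi(z)=\det(F^L)\,\det\big(I_L-zR+zBF^{-L}K\big).$$

This polynomial has degree at most $L$ and modulus $M^L$ at zero. By (8), survival forces

$$\min_i\operatorname{vol}(\Pi_i\Xi)\le(L+1)\,r^n(M\rho)^{-L}.\tag{9}$$

*The probability of (9).* Given the other seeds, $(md)^n\operatorname{vol}(\Pi_i\Xi)^2$ is a product of $n$ chi-square variables, each with at least $h/2$ degrees of freedom. Each is below $h/4$ with probability at most $e^{-h/32}$. Also $h\ge m/(4L+4)$. By (7), the event (9) has conditional probability at most
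$$n(L+1)e^{-h/32}\le e^{-h/64}.$$

The horizon contains at least $ch/L$ disjoint stretches. The events (9) for earlier stretches are determined by the other seeds of the current one. Multiplying the bounds gives $P_T\le e^{-ch^2/L}\le e^{-cm^2/L^3}$. ∎

#### 4) Proof of Lemma 4

We show that a random rotation, after a correction of small rank, puts the spectrum near an arc with sufficient probability.

*Step 1: the arc.* Fix $\sigma<\rho$ with $\log(\rho/\sigma)\le\epsilon$, and let $\Gamma=\{e^{i\phi}:|\sin(\phi/2)|\le\sigma\}$. On $\Gamma$ define $x(e^{i\phi})=4\sigma^{-2}\sin^2(\phi/2)-2\in[-2,2]$. Then

$$|z-z'|\,|z-\bar z'|=\sigma^2|x(z)-x(z')|.$$

For an integer $j$, choose $z_1,\dots,z_j\in\Gamma$ in the upper half plane with $x(z_a)=2\cos\frac{(2a-1)\pi}{2j}$. These values are the zeros of the monic Chebyshev polynomial for $[-2,2]$. That polynomial is bounded by 2 on the interval, and its discriminant is a nonzero integer. Hence

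$$\max_{z\in\Gamma}\prod_a|z-z_a||z-\bar z_a|\le2\sigma^{2j},\qquad\prod_{a<a'}|z_a-z_{a'}||z_a-\bar z_{a'}|\ge\sigma^{j(j-1)}.\tag{10}$$

The $2j+1$ points $1,z_a,\bar z_a$ are at least $cj^{-2}$ apart.

The first bound in (10), used for one sufficiently large $j$, gives a real polynomial $p$ of some degree $\ell$ with $p(0)=1$ and $\max_\Gamma|p|<\rho^\ell$. Fix this $p$. There are $\delta>0$ and $\rho_1<\rho^\ell$, independent of dimension, such that $\|p(Y)\|\le\rho_1$ whenever $Y$ is within $\delta$ of an orthogonal matrix with spectrum in $\Gamma$. Call such a matrix $Y$ *admissible*.

Now let $j$ be a new large parameter, and put $\eta=j^{-3}$. In Steps 2 and 3, constants do not depend on $j$. The symbol $o(m^2)$ stands for a quantity bounded by $\epsilon_jm^2$ for all $m\ge m_0(j)$, where $\epsilon_j\to0$, uniformly in $\alpha$.

Let $w$ be the largest even integer with $jw\le(1-j^{-1/2})m$. Put $w'=m-jw$, so that $w'\le2j^{-1/2}m$ for large $m$. A *flag* is a chain of subspaces
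$$0=\mathcal F_0\subset\dots\subset\mathcal F_{j+1}=\mathbb R^m,\qquad\dim\mathcal F_a=aw\quad(a\le j).$$
The $a$th *block* of an invertible matrix $\beta$ is the induced map $\mathcal F_a/\mathcal F_{a-1}\to\beta\mathcal F_a/\beta\mathcal F_{a-1}$, with quotient norms. The flag is *balanced for $\beta$* if, for each $a$, all singular values of the $a$th block lie within $C\eta$ of one number $\gamma_a$, and $|\gamma_a-1|\le Cj^{-1/5}$.

*Step 2: balanced flags.* Consider the symmetric matrices with spectrum in $[1/\kappa,1]$ that differ from a scalar matrix by rank at most $w'$. Apply (F1) to the scalar and to the two factors of the low-rank part. This shows that the set contains an $\eta$-net $\mathcal N$ of size at most $(C/\eta)^{2mw'+1}=2^{o(m^2)}$.

**Claim 1:** For every $\alpha\in\mathcal G_\kappa$ there is $N\in\mathcal N$ such that a uniform flag is balanced for $\alpha N$ with probability at least $\kappa^{-m^2/4}2^{-o(m^2)}$.

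*Proof:* We draw the flag one subspace at a time. Suppose $\mathcal F_{a-1}$ is given, with $a\le j$. The quotient $\mathbb R^m/\mathcal F_{a-1}$ has dimension $q\ge j^{-1/2}m$. Let $H$ be the Gram operator of the map that $\alpha$ induces from this quotient to $\mathbb R^m/\alpha\mathcal F_{a-1}$. Its spectrum lies in $[1,\kappa^2]$. Put $g_a=(\det H)^{1/q}$.

To draw $\mathcal F_a/\mathcal F_{a-1}$, take $2w$ standard Gaussian vectors in the quotient, and then a uniform $w$-dimensional subspace of their span. Let $\mathcal E$ be the event that the compression of $H$ to the span is within $Cj^{-1/4}$ of $g_aI$. We estimate $\mathbb P(\mathcal E)$ by a change of measure.

Put $\psi(\theta)=\ln\big(q^{-1}\operatorname{tr}(H/g_a)^{-\theta}\big)$. By the AM–GM inequality, $\psi\ge0=\psi(0)$. So $\psi(\theta)=\psi(\theta-1)$ for some $\theta\in[0,1]$. This common value is at most both
$$\theta\ln\big(g_a/\lambda_{\min}(H)\big)\qquad\text{and}\qquad(1-\theta)\ln\big(\lambda_{\max}(H)/g_a\big).$$
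Taking the geometric mean gives $\psi(\theta)\le\frac12\ln\kappa$.

The covariance $K=e^{-\psi(\theta)}(H/g_a)^{-\theta}$ satisfies

$$\operatorname{tr}K=q,\qquad\operatorname{tr}(HK)=g_aq,\qquad\|K\|\le\kappa^2.$$

Suppose the $2w$ vectors are drawn from $\mathcal N(0,K)$ instead, and form the columns of $G$. Bernstein's inequality and a $\frac14$-net of the sphere in $\mathbb R^{2w}$ ([18]) give

$$\|G^\top G/q-I\|+\|G^\top HG/q-g_aI\|\le C\sqrt{w/q}\le Cj^{-1/4}$$

with probability at least $1-4e^{-w}$. This implies $\mathcal E$. The relative entropy of the new law from the standard one is $wq\,\psi(\theta)$. The data processing inequality therefore gives, under the standard law,

$$(1-4e^{-w})\ln\frac1{\mathbb P(\mathcal E)}\le\tfrac12wq\ln\kappa+\ln2.\tag{11}$$

Every symmetric operator in dimension $2w$ has a scalar compression to some $w$-dimensional subspace. To see this, pair each eigenvector in the upper half of the spectrum with one in the lower half. In each of these planes, pick a unit vector at which the quadratic form equals the median eigenvalue.

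By (F1), a uniform subspace is within a rotation of size $\eta$ of this one with probability at least $(\eta/3)^{4w^2}$. When this and $\mathcal E$ both occur, the Gram operator of the $a$th block is within $C\eta$ of a scalar. That scalar is within $Cj^{-1/4}$ of $g_a$.

The sum of $wq$ over $a\le j$ is at most $m^2/2+wm$. By (11), all $j$ stages succeed with probability at least $\kappa^{-m^2/4}2^{-o(m^2)}$. Determinants multiply along the flag, so in that case

$$|\ln g_{a+1}-\ln g_a|\le Cj^{-1/4}\frac{w}{q-w}.$$

These increments sum to at most $Cj^{-1/4}\ln j$. Hence all $j$ scalars are within $Cj^{-1/5}$ of $g_1$.

It remains to treat the last block. Let $N_0$ equal $g_1^{-1/2}I$ on $\mathcal F_j$. On $\mathcal F_j^\perp$, let it be the inverse square root of the last block's Gram operator. Then $N_0$ preserves the flag, and the flag is balanced for $\alpha N_0$.

Pick $N\in\mathcal N$ within $\eta$ of $N_0$. We have $\alpha N=(I+\Delta)\alpha N_0$ with $\|\Delta\|\le C\eta$. So the singular values of every block change by a factor $1\pm C\eta$, and the flag is balanced for $\alpha N$. Some single $N$ serves at least a fraction $1/|\mathcal N|$ of the successful flags. This proves Claim 1.

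*Step 3: invariant flags.* Put $\beta=\alpha N$, and let $Q$ be Haar. If $Y=Q\beta$ fixes a flag $\mathcal F$, then $Y$ is block triangular in an adapted orthonormal basis. Call its diagonal blocks $Y_1,\dots,Y_{j+1}$.

Let $\mathcal L$ be the derivative at $\mathcal F$ of the action of $Y$ on flags. It is block triangular, with diagonal blocks $Z\mapsto Y_{a'}ZY_a^{-1}$ for $a<a'$. So, counting eigenvalues with multiplicity,

$$\mathcal J:=|\det(I-\mathcal L)|=\prod_{a<a'}\ \prod_{\lambda\in\operatorname{spec}Y_a}\ \prod_{\mu\in\operatorname{spec}Y_{a'}}|1-\mu/\lambda|.$$

For every nonnegative Borel function $\varphi$,

$$\mathbb E\sum_{\mathcal F:\,Q\beta\mathcal F=\mathcal F}\varphi(Q,\mathcal F)=\int\mathbb E\big[\varphi\,\mathcal J\ \big|\ Q\beta\mathcal F=\mathcal F\big]\,d\mathcal F.\tag{12}$$

Here $d\mathcal F$ is the uniform probability on flags, and the conditional law of $Q$ is uniform on a coset of the stabilizer of $\mathcal F$.

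To derive (12), give the flags the quotient metric from the orthogonal group. The pairs $(Q,\mathcal F)$ with $Q\beta\mathcal F=\mathcal F$ form a manifold. Its tangent vectors are those for which the component of $\dot QQ^{-1}$ orthogonal to the stabilizer equals $(I-\mathcal L)\dot{\mathcal F}$. The normal Jacobians of its projections to $Q$ and to $\mathcal F$ thus have ratio $\mathcal J$. The coarea formula gives (12), because the volume of the group is the product of the volumes of the stabilizer and the quotient. The complex analogue is used in [17].

Let $\varphi$ indicate that the blocks $Y_a$ are admissible and have pairwise disjoint spectra. Such a flag is determined by the assignment of eigenvalues to blocks. So the sum in (12) is at most $(j+1)^m$.

Now fix a balanced flag. Under the conditional law, $Y_a=Q_aR_a$. The $Q_a$ are independent Haar matrices, and $\|R_a-\gamma_aI\|\le C\eta$. Require each $Q_a$ with $a\le j$ to be within $\eta$ of a fixed rotation with eigenvalues $z_a,\bar z_a$, each of multiplicity $w/2$. Require $Q_{j+1}$ to be within $\eta$ of $I$. By (F1), this event has probability at least
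$$(\eta/3)^{jw^2+w'^2}=2^{-o(m^2)}.$$

On this event, all blocks are admissible if $j$ is large. By the Bauer–Fike theorem and continuity, the eigenvalues of $Y_a$ lie within $C\eta$ of $\gamma_a$ times their targets, with the same multiplicities. Distinct targets $z,z'$ are at least $cj^{-2}\gg\eta$ apart, and $|\gamma z-\gamma'z'|\ge\sqrt{\gamma\gamma'}\,|z-z'|$. Hence $\varphi=1$, and each factor of $\mathcal J$ is at least $(1-Cj^{-1/5})|z-z'|$. By (10),

$$\mathcal J\ge(1-Cj^{-1/5})^{m^2}\,(cj^{-2})^{mw'}\,\sigma^{j(j-1)w^2/2}\ge\sigma^{m^2/2}\,2^{-o(m^2)}.$$

Call $Y$ *good* if it has an invariant flag with admissible blocks. Claim 1 and (12) show that

$$\mathbb P(Q\alpha N\text{ is good})\ \ge\ p_*:=(\sigma/\sqrt\kappa)^{m^2/2}\,2^{-o(m^2)}.$$

*Step 4: the list.* Fix $j$ so large that the $o(m^2)$ terms in $\log p_*$ and $\log|\mathcal N|$ total at most $\epsilon m^2/4$. Constants may now depend on $j$.

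If $Y=Q\alpha N$ is good, then $p(Y)$ is block triangular with bounded norm. Its diagonal blocks have norm at most $\rho_1<\rho^\ell$. Scaling the blocks by successive powers of a small constant makes the off-diagonal part as small as we wish. So there is a norm, equivalent to the Euclidean norm uniformly in $m$, in which $p(Y')$ has norm at most $\rho^\ell$ for every $Y'$ within a constant $\delta'$ of $Y$.

Set $p_l=p^{\lfloor l/\ell\rfloor}$ and $V=NQ$. Since $\alpha'V=Q^\top(Q\alpha'N)Q$, condition (3) holds for every gain $\alpha'$ within $\delta'$ of $\alpha$.

Take a $\delta'$-net of $\mathcal G_\kappa$ with at most $C^{m^2}$ points. Draw $\lceil m^3/p_*\rceil$ independent Haar matrices $Q_i$. Each net point is served by none of them with probability at most $e^{-m^3}$. So for large $m$, some draw serves every net point. The products $NQ_i$ with $N\in\mathcal N$ form a $\rho$-list of the stated length. ∎

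#### 5) Proof of Lemma 5

From the real Jordan form, choose a basis $e_1,\dots,e_d$ of $\mathbb R^d$ and numbers $\mu_i\ge1$ with
$$\|A^Te_i\|\le CT^d\mu_i^T\quad(T\ge1),\qquad\prod_i\mu_i=M.$$
Here $A^T$ is the $T$th power. Since $M\rho<1$, there are $f_i>0$ with $\sum_if_i<1$ and $\mu_i\rho^{f_i}<1$. Put $l_i=\lfloor f_iT\rfloor$. Then $\sum_i\rho^{l_i}\|A^Te_i\|\to0$ as $T\to\infty$.

Fix a large $T$ with $\sum_il_i<T-d$, and then a small $\eta$. Implied constants below may depend on $T$, but not on $\eta$ or $m$. By (F1), a vector of norm $O(1)$ can be stored to accuracy $\eta$ in $O(m\log(1/\eta))$ bits.

*Probes.* Suppose the controller knows a bound $R\ge\max\{1,\|X_t\|_F\}$, and has stored a vector $g$ of norm $\Theta(1)$. A *probe* applies $u_t=(R/\eta)Vg$. Then

$$X_{t+1}=(R/\eta)\big(\alpha Vg\,b^\top+O(\eta)\big).\tag{13}$$

The controller reads off $\alpha Vg$ up to $O(\eta)$ and stores it. A fixed multiple of $R/\eta$ serves as the next bound. Starting from a unit vector $\xi$, a sequence of $l\le T$ probes gives $(\alpha V)^i\xi$ for all $i\le l$, up to $O(\eta)$. All these vectors have norm $\Theta(1)$.

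*Search.* The controller tests the entries of the list in order. For each $i\le d$ and each $\xi$ in a $\frac12$-net of the unit sphere, it evaluates $p_{l_i}(\alpha V)\xi$ by probes. It accepts the first $V$ for which every result has norm at most $2C_0\rho^{l_i}$.

For small $\eta$, an entry satisfying (3) passes, so the search ends. The accepted entry satisfies

$$\|p_{l_i}(\alpha V)\|\le6C_0\rho^{l_i},\qquad i=1,\dots,d.\tag{14}$$

During the search, the bound $R$ is a fixed function of the elapsed time. Every test has the same length, so this time is determined by the current index and a counter of $O(m)$ bits.

*Regulation.* The controller now works in epochs of $T$ steps. Count time from the start of an epoch. Let $R$ be the least power of two that is at least $\max\{1,\|X_0\|_F\}$. Write

$$X_0=R\sum_ia_i\xi_ie_i^\top,$$

with unit vectors $\xi_i$ and $0\le a_i\le C$, where $C$ depends only on the basis. The controller stores the $a_i$ and $\xi_i$ to accuracy $\eta$.

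The first $T-d$ steps are probes. The controller spends $l_i$ of them on each $\xi_i$, and uses a fixed unit vector for the rest. Write $p_l(z)=1-zq_l(z)$. The stored results determine vectors

$$v_i=R\big(a_iVq_{l_i}(\alpha V)\xi_i+O(\eta)\big).$$

By controllability, there is a unique choice of the last $d$ inputs for which

$$\sum_{t<T}u_t(A^{T-1-t}b)^\top=-\sum_iv_i(A^Te_i)^\top.\tag{15}$$

This equation does not involve $\alpha$. Each earlier input is exactly $R$ times a function of the stored bits, so the controller can satisfy (15) exactly. Substituting into (1) gives

$$X_T=R\sum_ia_i\,p_{l_i}(\alpha V)\xi_i\,(A^Te_i)^\top+O(\eta R)+O(1).$$

By (14) and the choice of $T$ and $\eta$,
$$\|X_T\|_F\le R/4+O(1)\le\tfrac12\|X_0\|_F+O(1).$$
Thus $R$ is eventually bounded by a constant. Within an epoch, $\|X_t\|_F\le2^KR$ for an integer $K$ that does not depend on $m$ or $J$. This gives the level $r$.

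*Storing the scale.* After the search, $R$ can be very large, so the controller keeps only the residue of $\log R$ modulo $K+1$. This residue and $X_t$ determine $R$, provided that $\|X_t\|_F\ge R$ for $0<t<T$.

For $t\le T-d$, this inequality follows from (13) when $\eta$ is small. For the remaining times, let $u$ be the last probe and $R'\ge R$ the bound that it used. Then $\|\alpha u\|=\Theta(R'/\eta)$, while the earlier states, the earlier inputs and the $v_i$ are all $O(R')$.

Let $z^d+\chi_1z^{d-1}+\dots+\chi_d$ be the characteristic polynomial of $A$. By (15) and the Cayley–Hamilton theorem, the last $d$ inputs are $\chi_iu+O(R')$ for $i=1,\dots,d$. Hence, for $0\le i<d$,

$$X_{T-d+i}=\alpha u\,\big(A^ib+\chi_1A^{i-1}b+\dots+\chi_ib\big)^\top+O(R').$$

The vector in parentheses is nonzero by controllability. So $\|X_{T-d+i}\|_F\ge R$ for small $\eta$, as required.

The memory consists of one index into the list, a bounded number of rounded vectors and scalars, and counters of $O(m)$ bits. Its size is at most $\log J+C'm$, and the update rule does not depend on time. ∎
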